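# Which functions are optimal costs of smooth minimax control problems?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the maximum of a function along a controlled trajectory is minimized over a finite horizon, the optimal cost $u$ is Lipschitz continuous. Di Marco and González observed that it need not be semiconcave, even for polynomial data. We ask what else smooth data impose on $u$.

Let $\varphi:[0,1]^d\to[0,1]$ be Lipschitz and computable to $n$ digits in space $O(n)$ and time $2^{o(n)}$. We construct a problem with finitely many controls and polynomial data of degree two whose optimal cost equals $\varphi(y_1,\dots,y_d)+y_r$ on an open set. The dimension $r$ depends on $\varphi$. In particular, quadratic data can give an open set on which $u$ is nowhere twice differentiable. On that set, finite elements of any fixed degree on quasi-uniform meshes of size $k$ have $L^1$ error at least $ck/\log^2k$.

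With $C^m$ data, every Lipschitz $\varphi$ is obtained in dimension $(m+1)d+2$. With finitely many controls, a generic $\varphi$ requires dimension at least $md$.

**Keywords:** *minimax problems, value function, semiconcavity, exact penalization, finite elements.*

**AMS Classification:** Primary: 49K35, 49N60. Secondary: 49L20, 65N15.

# 1 Introduction and description of the problem

## 1.1 Description of the problem

A state $y(s)\in\mathbb R^r$ is driven by a measurable control $\alpha:[t,T]\to A$ through

$$y'(s)=g(y(s),\alpha(s)),\qquad y(t)=y .$$

The cost of a control and the optimal cost are

$$J(t,y,\alpha)=\operatorname*{ess\,sup}_{s\in[t,T]}f(y(s),\alpha(s)),\qquad u(t,y)=\inf_\alpha J(t,y,\alpha).$$

Di Marco and González [11] approximate $u$ by linear finite elements with error $O(\sqrt k)$. They relate this rate to a loss of semiconcavity, caused by a hidden opponent who chooses when to stop.

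Their example has no control, and its optimal cost $|y|\,\big|1-|y|^2\big|$ is locally semiconvex. This holds for every smooth problem without a controller. If the opponent is removed instead, the optimal cost is locally semiconcave. With both players present, one might expect a difference of convex functions, or at least second derivatives almost everywhere.

We therefore ask which functions occur as optimal costs when the data are smooth. The results are as follows.

In §2, we describe a discrete procedure that verifies the inequality $v\ge\varphi(x)$ and tolerates errors.

In §3, we realize every Lipschitz function computable in linear space and subexponential time, using quadratic data and additional state variables.

In §4, we realize every Lipschitz function with $C^m$ data, and we bound the necessary dimension from both sides.

In §5, we deduce that, in large dimension, even quadratic data guarantee no fractional regularity of $\nabla u$.

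In §6, we give an irregular example with $C^\infty$ data in dimension four.

## 1.2 The value function

### 1.2.1 Technical assumptions

The set $A$ is always finite. In all our constructions $f$ does not depend on the control, and trajectories issued from a bounded set stay bounded on $[t,T]$. After a cut-off outside a large ball and the addition of a constant to $f$, the data satisfy the hypotheses of [11].

We use the Filippov–Ważewski theorem [2]: for bounded Lipschitz fields, each solution of $y'\in\operatorname{conv}g(y,A)$ is a uniform limit of trajectories with the same initial point. Hence upper bounds for $u$ may be proved with convex combinations of controls.

**Definition 1.1** A function $\varphi:[0,1]^d\to[0,1]$ is *admissible* if it is Lipschitz and some Turing machine performs the following task in space $O(n)$ and time $2^{o(n)}$. Given a point $x\in[0,1)^d$ written with $n$ binary digits per coordinate, it returns a dyadic number $\varphi_n(x)$ with $|\varphi_n(x)-\varphi(x)|\le2^{-n}$.

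### 1.2.2 Known properties and related work

- Barron and Ishii [4] proved that $u$ is Lipschitz in $y$ and characterized it as a viscosity solution.
- Semiconcavity holds for smooth problems with terminal or accumulated cost [10]. A fractional version holds for state constrained problems of the calculus of variations [9]. For $L^p$ error estimates with convex Hamiltonians, see [5].
- Averboukh [3] studied which functions are values of differential games. There the data are built from the given function and need not be smooth.
- Irregular value functions are known for infinite horizons [6, 12]. Here the horizon is finite and the flows are uniformly Lipschitz.

Several of our tools are borrowed. Performing infinitely many computation steps in bounded time is an idea from the theory of hybrid systems [1, 8], where discontinuous rules enforce the program. For computation with polynomial differential equations, see [7]. The coding of stacks comes from [16]. Sections 4 and 6 adapt the counterexamples to Sard's theorem of Whitney [17] and Kupka [14]; see also [15].

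In our setting every control is available at every state, so the controller may disobey the program. The main task is to show that one quadratic function $f$ charges for each deviation at least as much as the deviation can gain.

# 2 A discrete time verification procedure

## 2.1 The discrete time system

Fix an admissible $\varphi$, and let the integer $\Lambda$ be a Lipschitz constant for the maximum norm.

Consider a machine with finitely many control states and finitely many binary stacks. An instruction pushes a bit, pops a specified bit, checks that a stack is empty, or *reads* a vector of $\{0,1\}^{d+1}$.

In round $n$ the machine reads $\beta_n$ and forms $(x^{(n)},v^{(n)})=\sum_{i\le n}2^{-i}\beta_i$. It proceeds to the next round only if

$$v^{(n)}\ge\varphi_n(x^{(n)})-(\Lambda+2)2^{-n}.\tag{1}$$

A tape is simulated by two stacks. A stack can be dealt cyclically among any fixed number $l$ of stacks, with its height modulo $l$ kept in the control state. We may therefore assume that any computation containing $n$ reads has

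$$\text{fewer than }R(n)\text{ steps, and stack heights at most }n/8+H.\tag{2}$$

Here $H$ is a constant and $R(n)=2^{o(n)}$ is nondecreasing.

Represent the machine by a directed graph whose edges are the instructions, with initial vertex $q_1$. The memory is a point $\omega=(\zeta,\sigma)\in[0,1]^N$, where $\zeta\in[0,1]^{d+1}$ and $\sigma$ has one coordinate per stack. The word $b_1b_2\dots b_h$, top first, is coded by $\sum_i(2b_i+1)4^{-i}$.

Each edge $e$ has a box $G_e\subset[0,1]^N$ and an affine map $F_e$, given below. Coordinates that are not mentioned are unrestricted and unchanged.

| instruction | $G_e$ | $F_e$ |
|---|---|---|
| push $b$ on stack $i$ | | $\sigma_i\mapsto(\sigma_i+2b+1)/4$ |
| pop $b$ from stack $i$ | $4\sigma_i\in[2b+1,2b+2]$ | $\sigma_i\mapsto4\sigma_i-2b-1$ |
| stack $i$ is empty | $\sigma_i=0$ | |
| read $\beta$ | $2\zeta-\beta\in[0,1]^{d+1}$ | $\zeta\mapsto2\zeta-\beta$ |

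We follow every instruction by two new edges that do nothing, and adjust $R$. The graph then has no loops, and two vertices are joined by at most one edge, counting both directions.

**Definition 2.1** A *$\delta$-run from $(x,v)$* is a path $e_1,\dots,e_\ell$ starting at $q_1$, together with points $\omega_j\in G_{e_j}$ such that

$$|\omega_1-(x,v,0)|\le\delta,\qquad|\omega_{j+1}-F_{e_j}\omega_j|\le\delta\,2^{n_j/20}.$$

Here $n_j$ is the number of reads among the edges preceding $e_j$.

## 2.2 Properties of the runs

**Lemma 2.1** *There are $\delta_0,C>0$ such that the following hold for all $x\in[0,1]^d$.*

*(a) There is an infinite $0$-run from $(x,\varphi(x))$, and it satisfies $j\le R(n_j)$ for all $j$.*

*(b) Let $0<\delta\le\delta_0$. If a $\delta$-run from $(x,v)$ has length $\ell$ and $2^{n_\ell}\le\delta^{-2}$, then $j\le R(n_j)$ for $j\le\ell$, and*

$$v\ge\varphi(x)-C(\delta+2^{-n_\ell}).$$

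The proofs of all lemmas are in the appendix.

# 3 Problems with quadratic data

## 3.1 Elements of the problem

### 3.1.1 The state

Add two vertices and two edges to the graph: $e_{-1}=(q_{-1},q_0)$ and $e_0=(q_0,q_1)$. Both edges have $G_e=\{0\}$. Put $F_{e_{-1}}0=0$ and $F_{e_0}0=(x,v,0)$, where $x$ and $v$ are state variables.

Let $Q$ be the set of vertices and $D=(N+1)|Q|$. Fix a rational $\rho\in(0,1)$ and an integer $T_0$ with

$$\rho^{-(D+5)}\le2^{1/20},\qquad T_0\ge12+3\sum_{n\ge0}R(n)\rho^n.\tag{3}$$

Put $\rho_e=\rho$ if $e$ is a read, and $\rho_e=1$ otherwise.

The state consists of

$$x\in\mathbb R^d,\qquad v,p,w\in\mathbb R,\qquad\theta\in\mathbb R^D,\qquad Y\in\mathbb R^Q,\qquad X=(X_q)_{q\in Q}\in\mathbb R^D .$$

Each *register* $X_q$ lies in $\mathbb R^{1+N}$, and its first coordinate $S_q$ is its *mass*. We write $\tau=\theta_1$.

The variable $v$ is the value announced by the controller. The registers verify the announcement, $p$ detects errors in the registers, and $w$ accumulates penalties.

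### 3.1.2 The dynamics

A control is a *mode* together with a vector $c\in\{0,2\}^Q$. In every mode,

$$x'=0,\qquad\tau'=1,\qquad\theta_i'=\theta_{i-1}\quad(2\le i\le D),\qquad Y_q'=S_q-c_q .$$

There are three kinds of modes.

- *Transfer modes* $(e,\omega)$, where $e=(q,q')$ is an edge and $\omega$ is a vertex of $G_e$. Here $X_q'=-(1,\omega)$ and $X_{q'}'=\rho_e(1,F_e\omega)$, and the other registers are constant. We let $\Pi=\Pi_e$ be the projection that sets $X_q$ and $X_{q'}$ to zero.
- The *idle mode*. Here $X'=0$ and $\Pi$ is the identity.
- *Set-up modes*. Here $v$, $p$ and all coordinates of $X$ except $S_{q_{-1}},S_{q_0}$ have velocities $\pm2$, with any choice of signs. The two excepted masses are constant, and $w'=\tau$.

Transfer and idle modes are called *working modes*. In them,

$$v'=0,\qquad p'=\langle\theta,\Pi X\rangle,\qquad w'=|\Pi X|^2+|Y|^2-(T_0-\tau)p .$$

The system is triangular, so its solutions are global.

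### 3.1.3 The cost and the initial states

For a large integer $L$, put

$$f=v+L\big(w+(T_0-\tau)p\big),\qquad z=L\big(w-\tau^2/2\big).$$

If $z$ replaces $w$ as a coordinate, then $f$ and $g(\cdot,a)$ remain polynomials of degree at most two.

Let $B$ be the following open box in the variables other than $x$ and $z$:

- $\tau,p\in(-2,-1)$ and $v\in(-1,0)$;
- $Y_q\in(0,1)$ for all $q$, and $\theta_i\in(0,1)$ for $i\ge2$;
- $S_{q_{-1}}\in(3/4,1)$, and all other coordinates of $X$ lie in $(0,1/4)$.

Initial states are taken in $[0,1]^d\times B\times\mathbb R$. We translate time so that it coincides with $\tau$. The initial values of $\tau$, $z$ and $S_{q_{-1}}+S_{q_0}$ are denoted by $\tau_0$, $z_0$ and $s$. Thus $3/4<s<5/4$.

Put $P=(T_0-\tau)p$. Integrating over the set-up times and the working times in $[\tau_0,t]$, define

$$E(t)=\int_{\rm set}\tau^++\int_{\rm work}\big(\tau^-+|\Pi X|^2+|Y|^2\big),\qquad W(t)=\int_{\rm work}P .$$

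Since $\int_{\tau_0}^t\tau^-=(\tau_0^2-(t^-)^2)/2$, integration of $w'$ gives

$$f(y(t))-z_0=v(t)+L\Big(E(t)-W(t)+P(t)+\tfrac12(t^-)^2\Big).\tag{4}$$

The *defect* of a trajectory on $[\tau_0,T_0]$ is

$$\Delta=E(T_0)+\int_{\rm work}|P| .$$

**Note 3.1** Constants depend only on the machine, $\rho$ and $T_0$. They do not depend on the control or the initial state. Nor do they depend on $L$, which is absent from §3.1.2. On $[\tau_0,T_0]$, all variables other than $w,z$ are bounded by such a constant, and so are their velocities.

## 3.2 Central result

### 3.2.1 The optimal cost

We need the following preliminary estimate, which is proved in §3.2.3.

**Theorem 3.1** *Every trajectory starting in $[0,1]^d\times B\times\mathbb R$ satisfies $v(T_0)\ge\varphi(x)-C_1\Delta$.*

**Theorem 3.2** *Let $\varphi$ be admissible. There exist a dimension $r$, a finite set $A$, and polynomials $g(\cdot,a)$ and $f$ of degree at most two with rational coefficients, $f$ independent of the control, with the following property. For some nonempty open box $B\subset\mathbb R^{r-d-1}$ and some $T_1$,*

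$$u\big(t,(x,b,z)\big)=\varphi(x)+z\qquad\text{for all }x\in[0,1]^d,\ b\in B,\ z\in\mathbb R,\ T-t\ge T_1 .$$

**Proof:** We take the problem of §3.1 and $T_1=T_0+2$.

*Upper bound.* On $[\tau_0,0]$, use a convex combination of set-up modes. Move $v$ linearly to $\varphi(x)$, and move $p$, $Y$ and the movable coordinates of $X$ linearly to $0$. The required values $c_q=S_q+Y_q(\tau_0)/|\tau_0|$ lie in $[0,2]$.

On this interval $E=W=0$ and $v\le\varphi(x)$. Moreover,

$$P(t)+t^2/2\le(2-T_0)\,t/\tau_0\le0 .$$

By (4), $f\le z_0+\varphi(x)$ there.

From time $0$ on, take $c_q=S_q$. Use $e_{-1}$ until $X_{q_{-1}}=0$, and then use $e_0$ for time $s$. The only nonzero register is now $X_{q_1}=s(1,x,\varphi(x),0)$.

Next follow the run of Lemma 2.1(a). Use $e_j$ for time $s\rho^{n_j}$, combining the vertices of $G_{e_j}$ with barycenter $\omega_j$. This empties the register at the tail of $e_j$ and leaves $s\rho^{n_{j+1}}(1,\omega_{j+1})$ at its head.

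By (3), the infinitely many transfers end before $T_0$, with $X=0$. Afterwards use the idle mode. For $t\ge0$ we have $\Pi X=0$, $Y=0$ and $p=0$, so $f=z_0+\varphi(x)$.

*Lower bound.* Take any control. Write $v_*=v(T_0)$ and $E=E(T_0)$, and define $\gamma$ by

$$J=z_0+v_*+L\gamma .$$

Since $P(T_0)=0$, formula (4) gives

$$P(t)\le\gamma+W(t)+\frac{|v_*-v(t)|}L\quad(t\le T_0),\qquad E\le\gamma+W(T_0).\tag{5}$$

Consider the pairs $t<t'\le T_0$ in which $t$ is a working time and $t'$ is a set-up time. If $|t|\ge|t'|$, then $t<0$ and $t'$ lies in an interval of length $2t^-$. Otherwise $t'>0$ and $t$ lies in an interval of length $2t'$. So these pairs form a set of area at most $2E$.

The variable $v$ moves only at set-up times, with speed $2$. Therefore

$$\int_{\rm work}|v_*-v|\le4E .$$

Let $\mu(t)$ be the working time elapsed up to $t$, so that $W'=\mu'P$. By (5) and Gronwall's inequality,

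$$\gamma+W(t)\le e^{\mu(t)}(\gamma+4E/L).$$

Put $K=e^{T_0+2}$ and suppose that $L\ge8K$. The second inequality in (5) yields $E/2\le e^{\mu(T_0)}\gamma$. Hence

$$\gamma\ge0,\qquad E\le2K\gamma,\qquad\gamma+W(t)\le2K\gamma .$$

The first inequality in (5) now gives $\int_{\rm work}P^+\le C\gamma$. Since $-W(T_0)\le\gamma$,

$$\int_{\rm work}|P|=2\int_{\rm work}P^+-W(T_0)\le C\gamma .$$

Thus $\Delta\le C_2\gamma$. If also $L\ge C_1C_2$, Theorem 3.1 gives

$$J-z_0=v_*+L\gamma\ge\varphi(x)+(L-C_1C_2)\gamma\ge\varphi(x).\qquad\square$$

### 3.2.2 Definitions and auxiliary properties

Fix a trajectory and a number $\delta>\Delta$. Throughout this subsection, $\delta$ is smaller than a suitable constant. Put

$$\eta=\delta^{1/11},\qquad n_*=\lceil\log_2(1/\delta)\rceil .$$

By the definition of $E$, the working time before $0$ and the set-up time in $[0,T_0]$ are each at most $\sqrt{2\delta}$. The set-up time in $[1/4,T_0]$ is at most $4\delta$.

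**Lemma 3.1** *At each time in $[0,T_0]$, at most two registers have norm greater than $\eta$, and all masses are at least $-\eta$.*

For a path $e_i=(q_i,q_{i+1})$ beginning with $e_{-1}$, put $s_i=s\rho^{n_i}$, so that $s_{i+1}=\rho_{e_i}s_i$. We observe the trajectory in the middle of each transfer.

**Definition 3.1** A *stage $j\ge-1$* consists of a path $e_{-1},\dots,e_j$ and times $t_{-1},\dots,t_j$. We require $t_{-1}\in[1/4,1/2]$, $t_i<t_{i+1}\le t_i+2s_i$, and

$$|S_{q_i}(t_i)-s_i/2|\le2c_0(i+2)\eta,\qquad|S_{q_{i+1}}(t_i)-s_{i+1}/2|\le c_0\eta\tag{6}$$

for $i\le j$. The constant $c_0$ is fixed in the proof of Lemma 3.3. The stage is *regular* if

$$n_j\le n_*+1,\qquad j\le R(n_*)+2,\qquad t_j\le T_0-4 .$$

By (3), $\rho\ge2^{-1/100}$. Hence, uniformly over regular stages as $\delta\to0$,

$$s_j\ge\delta^{1/100}/C,\qquad(j+2)\eta=o(s_j),\qquad\delta s_j^{-2}=o(\eta).\tag{7}$$

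The quadratic penalties give only a fractional power of $\delta$ in Lemma 3.1. The next lemma uses the variable $p$ to obtain a bound that is linear in $\delta$.

**Lemma 3.2** *At a regular stage, $|\Pi_{e_j}X(t_j)|\le C\delta s_j^{-D-4}$.*

**Lemma 3.3** *There is a stage $-1$. Every regular stage $j$ extends to a stage $j+1$ such that, on $[t_j,t_{j+1}]$, we have $S_{q_{j+1}}\ge s_{j+1}/4$ and the edge $e_{j+1}$ is used for a time at least $s_{j+1}/4$.*

**Lemma 3.4** *If a stage $j\ge2$ obtained from Lemma 3.3 is regular, then $e_1,\dots,e_{j-1}$ is the path of a $C\delta$-run from $(x,v(T_0))$.*

### 3.2.3 Proof of the preliminary estimate

It suffices to prove $v(T_0)\ge\varphi(x)-C\delta$ for every $\delta>\Delta$. Since $v$ is bounded, we may assume that $\delta$ is small.

Construct successive stages by Lemma 3.3. Those up to $j=2$ are regular.

Suppose that stage $j\ge2$ is regular. Since $2^{n_*+1}\le(C\delta)^{-2}$, Lemmas 3.4 and 2.1(b) apply. They give $i\le R(n_i)$ for $1\le i\le j-1$. Consequently, by (3),

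$$t_{j+1}\le\tfrac12+2\sum_{i=-1}^js_i\le\tfrac12+\tfrac52\Big(3+\sum_nR(n)\rho^n\Big)\le T_0-4 .$$

If $n_{j-1}<n_*$, then also $n_{j+1}\le n_*+1$ and $j+1\le R(n_*)+2$. In that case stage $j+1$ is regular.

The index of a regular stage is bounded, so some regular stage has $n_{j-1}\ge n_*$. For that stage, Lemma 2.1(b) gives

$$v(T_0)\ge\varphi(x)-C(\delta+2^{-n_*})\ge\varphi(x)-2C\delta.\qquad\square$$

# 4 Generalization to data of finite smoothness

For $C^m$ data no computability assumption is needed. For $C^\infty$ data, some restriction on $\varphi$ is unavoidable.

Call $\varphi$ a *section* of a problem if $\varphi=u(0,(\cdot,b))$ on $[0,1]^d$ for some $b$. Let $\mathcal L$ be the compact space of $1$-Lipschitz functions $[0,1]^d\to[0,1]$, with the uniform distance.

**Theorem 4.1**

*(a) Let $m\ge1$ and let $\varphi:[0,1]^d\to[0,1]$ be Lipschitz. There is a problem in dimension $(m+1)d+2$, with $A$ finite, $g\in C^\infty$ and $f\in C^m$ independent of the control, such that $u(t,(x,b))=\varphi(x)$ for $x\in[0,1]^d$, $b$ in an open box, and $T-t\ge5$.*

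*(b) Every $\varphi$ in a residual subset of $\mathcal L$ has the following property. If $\varphi$ is a section of a problem in $\mathbb R^r$ with finite $A$ and bounded $C^m$ data, $m\ge1$, then $r\ge md$. In particular, $\varphi$ is not a section of any such problem with $C^\infty$ data.*

**Proof:** (a) Put $\nu=md+1$ and choose $\lambda\in(2^{-\nu/m},2^{-d})$. Generation $j$ consists of the dyadic cubes $I\subset[0,1]^d$ of side $2^{-\nu j}$. Each has $(2^d)^\nu$ children.

Since $\lambda<2^{-d}$, we can assign to each $I$ a closed cube $K_I\subset[0,1]^\nu$ of side $\lambda^j$, in a self-similar way. The cubes of the children of $I$ are disjoint and lie in the interior of $K_I$.

Let $\chi_I:\mathbb R^\nu\to[0,1]$ be rescalings of one smooth function. Each $\chi_I$ is supported in $K_I$ and equals $1$ on the cubes of the children of $I$.

Let $p_I$ be the point of the graph of $\varphi$ above the center of $I$. Denote the parent of $I$ by $\hat I$, and the root by $I_0$. Define

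$$\Phi=(\Phi_1,\Phi_2)=p_{I_0}+\sum_{I\ne I_0}(p_I-p_{\hat I})\chi_I,\qquad\psi=\sum_{j\ge0}2^{-\nu j}\Big(1-\sum_{I\text{ of generation }j}\chi_I\Big).$$

Generation $j$ contributes $O(2^{-\nu j}\lambda^{-mj})$ in the $C^m$ norm. Hence $\Phi$ and $\psi$ are of class $C^m$.

The zeros of $\psi$ correspond to infinite nested sequences of cubes, and $\Phi$ maps them onto the graph of $\varphi$.

At any other point $w$, let $j$ be the first generation with $\sum\chi_I(w)<1$. All later $\chi_I$ vanish at $w$. So $\psi(w)\ge2^{-\nu(j+1)}$, while $\Phi(w)$ is within $C2^{-\nu j}$ of the graph.

It follows that $\varphi(\Phi_1)\le\Phi_2+C\psi$ everywhere. With $\Lambda$ a Lipschitz constant of $\varphi$, we obtain

$$\varphi(x)=\min_{w\in\mathbb R^\nu}\big\{\Phi_2(w)+C\psi(w)+\Lambda|x-\Phi_1(w)|_\infty\big\},\tag{8}$$

and the minimum is attained in $[0,1]^\nu$.

Take the state $(x,w,\tau)$, the set $A=\{-1,1\}^\nu$, and

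$$x'=0,\qquad w'=\kappa_1(\tau)a,\qquad\tau'=1,$$

$$f=\kappa_2(\tau)\big(\Phi_2(w)+C\psi(w)+\Lambda\langle\Gamma(\tau),x-\Phi_1(w)\rangle\big).$$

The functions $\kappa_1,\kappa_2$ are smooth with values in $[0,1]$. We take $\kappa_1=1$ for $\tau\le0$ and $\kappa_1=0$ for $\tau\ge1$. We take $\kappa_2=0$ for $\tau\le1$ and $\kappa_2=1$ for $\tau\ge2$. The smooth curve $\Gamma$ stays in the unit ball of $\ell^1$ and visits all its vertices for $\tau\in[2,3]$.

Start with $w\in(0,1)^\nu$ and $\tau\in(-2,-1)$. Every point of $[0,1]^\nu$ is a possible final value of $w$. The cost $J$ is the expression in braces in (8), evaluated at the final value. This proves (a).

(b) We use two estimates from [13], both in the uniform norm. A bounded set of $C^m$ functions on a cube of $\mathbb R^r$ has $\varepsilon$-entropy $O(\varepsilon^{-r/m})$. The space $\mathcal L$ has $\varepsilon$-entropy at least $c\varepsilon^{-d}$.

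Rescale time so that $T=1$, and fix integers $m$, $M$ and $r<md$. Consider the sections for which $|A|\le M$, all relevant trajectories stay in $[-M,M]^r$, and the data have $C^m$ norm at most $M'$ on that cube, where $M'$ is another fixed integer.

For each size of $A$, Gronwall's inequality shows that these sections depend in a Lipschitz way on $b$ and on the data, in the uniform norm. So this family and its closure have entropy $O(\varepsilon^{-r/m})=o(\varepsilon^{-d})$.

Every nonempty open subset of $\mathcal L$ contains a set $(1-\vartheta)\varphi_0+\vartheta\mathcal L$ with $\vartheta>0$. Hence the family meets $\mathcal L$ in a nowhere dense set. There are countably many such families, which proves (b). $\square$

# 5 Optimality of the Lipschitz regularity

If $\nabla u$ has bounded variation, as it does locally for a semiconcave function, piecewise affine functions approximate $u$ in $L^1$ with error $O(k^2)$. Lipschitz continuity alone gives $O(k)$. For quadratic minimax problems, the second bound is optimal up to a logarithmic factor.

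**Corollary 5.1** *There are a problem with finite $A$ and quadratic data, and a bounded open box $U\subset\mathbb R^r$, such that $u_0=u(0,\cdot)$ has the following properties.*

*(a) At no point $y\in U$, and for no $\epsilon>0$, does $u_0(y')$ agree with an affine function up to $O(|y'-y|^{1+\epsilon})$.*

*(b) Fix a ball $U'\subset U$, a degree $l$, and a quasi-uniform family of triangulations covering $U'$. For small mesh size $k$, every piecewise polynomial $\pi$ of degree at most $l$, continuous or not, satisfies*

$$\|u_0-\pi\|_{L^1(U')}\ge c\,k/\log^2k .$$

*Hence on no ball of $U$ is $u_0$ a difference of convex functions, or $\nabla u_0$ of class $BV$ or $W^{\epsilon,1}$.*

**Proof:** Apply Theorem 3.2 to the function of Takagi type

$$\varphi(x)=\sum_{j\ge1}j^{-2}2^{-j}\operatorname{dist}(2^jx,\mathbb Z).$$

It is Lipschitz. Summing $n$ terms with $O(n)$ digits takes linear space and polynomial time, so it is admissible. Take $T=T_1$ and $U=(0,1)\times B\times(0,1)$.

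On a dyadic interval $I$ of length $2^{-j}$, the function $\varphi$ is an affine function plus $j^{-2}2^{-j}\Theta_j(2^jx)$, where

$$\Theta_j(\xi)=\sum_{i\ge0}\Big(\frac j{j+i}\Big)^22^{-i}\operatorname{dist}(2^i\xi,\mathbb Z).$$

The functions $\Theta_j$ converge uniformly as $j\to\infty$. Neither they nor their limit are polynomials on $[0,1]$, because their second differences on dyadic intervals of length $2^{-i}$ are not $O(4^{-i})$.

Their $L^1(0,1)$ distances to the polynomials of degree at most $l$ are therefore bounded below by some $c_l>0$. For each such polynomial $\pi$,

$$\int_I|\varphi-\pi|\ge c_l\,j^{-2}4^{-j}.\tag{9}$$

An expansion as in (a) would bound this integral by $O(2^{-(2+\epsilon)j})$ on the intervals containing $y_1$. This contradicts (9).

For (b), at least $ck^{-r}$ simplices lie in $U'$. Each contains a dyadic cube whose side $2^{-j}$ is comparable to $k$. By (9) and Fubini's theorem, each contributes at least $ck^{r+1}j^{-2}$ to the error.

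Each regularity property in the last assertion would give, on a smaller ball, piecewise affine approximations with $L^1$ error $O(k^{1+\epsilon})$ for some $\epsilon>0$. This follows from Poincaré's inequality and contradicts (b). $\square$

# 6 An example in dimension four

The dimension in Theorem 3.2 is large. With $C^\infty$ data, second derivatives can already fail on a set of positive measure in dimension four, with two controls.

Put $c_j=2^{-j}\big(1+\frac1{j+1}\big)$ and $\lambda_j=c_{j-1}-c_j$. Then

$$\mathcal K=\Big\{\sum_{j\ge1}\pm\lambda_j\Big\}$$

is a Cantor set of measure $\lim2^{j+1}c_j=2$. Its gaps of generation $j$ have half-length $\lambda_j-c_j=2^{1-j}/(j(j+1))$.

Choose smooth functions $0\le\psi\le\Psi$ on $\mathbb R$ as follows. The function $\psi$ has integral $1$ and support in $[1/3,2/3]$. The function $\Psi$ has support in $[1/8,7/8]$, and $\Psi\ge32$ on $[1/4,3/4]$.

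Let $\psi_j,\Psi_j$ be their rescalings, with unchanged integrals, to $I_j=[1-\frac1j,1-\frac1{j+1}]$. Put $\beta_j(w)=\sin(8\pi w/|I_j|)$. With $A=\{-1,1\}$, consider

$$\tau'=1,\quad w'=a,\quad x'=-\sum_j\lambda_j\psi_j(\tau)\beta_j(w),\quad z'=\sum_j\lambda_j\Psi_j(\tau)\big(1-\beta_j(w)^2\big).$$

Every derivative of the $j$-th terms is bounded by a constant times $2^{-j}$ times a power of $j$. So the fields are $C^\infty$.

Let $f=z+\chi(\tau)x$. Here $\chi$ is smooth, $|\chi|\le1$, $\chi=0$ for $\tau\le1$, and $\chi$ takes both values $\pm1$ on $[1,2]$.

**Proposition 6.1** *For $-1<\tau<0$ and $T-t\ge3$, we have $u=z+\operatorname{dist}(x,\mathcal K)$. At no such point with $x\in\mathcal K$ does $u(t,\cdot)$ have an expansion of order $1+\epsilon$.*

**Proof:** The cost $J$ is the value of $z+|x|$ at $\tau=1$. Put $m_j=\int\psi_j\beta_j(w)\,d\tau$. We claim that $z$ increases on $I_j$ by at least $\lambda_j(1-|m_j|)$.

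If $\beta_j(w)$ has no zero on the middle third of $I_j$, the claim follows from $1-|\beta_j|\le1-\beta_j^2$. Otherwise $\beta_j^2\le1/2$ on a time interval of length $|I_j|/16$ centered at a zero. Then $z$ increases by at least $\lambda_j$.

Choose signs $\varepsilon_j$ with $\varepsilon_jm_j=|m_j|$. The claim gives

$$J\ge z+\sum_j\lambda_j|\varepsilon_j-m_j|+\Big|x-\sum_j\lambda_jm_j\Big|\ge z+\operatorname{dist}(x,\mathcal K).$$

Conversely, during the first eighth of $I_j$ the controller can bring $\beta_j(w)$ to either value $\pm1$. A convex combination of controls then keeps it there. Thus every choice of signs is possible with $z$ constant, and the formula for $u$ follows.

Each $x\in\mathcal K$ minimizes $\operatorname{dist}(\cdot,\mathcal K)$, so an expansion at $x$ would have slope zero. But within distance $2^{2-j}$ of $x$ lies the center of a gap, where $\operatorname{dist}(\cdot,\mathcal K)=2^{1-j}/(j(j+1))$. $\square$

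# 7 Conclusions

If the dimension is unrestricted, a minimax problem with quadratic data can reproduce exactly any Lipschitz function computable in linear space and subexponential time. The loss of semiconcavity found in [11] is thus one case of a much wider loss of regularity. In particular, smoothness of the data alone cannot guarantee an order greater than one for finite elements of fixed degree on quasi-uniform meshes, even in $L^1$.

For $C^m$ data and finitely many controls, the least dimension that produces all Lipschitz functions of $d$ variables lies between $md$ and $(m+1)d+2$.

We have not characterized the functions produced by polynomial data. Admissibility is sufficient, and Theorem 4.1(b) shows that Lipschitz continuity alone is not. The least dimension in which Corollary 5.1 holds also remains open.

# 8 Appendix

**Proof of Lemma 2.1:** (a) Read the binary digits of $(x,\varphi(x))$, writing $1=0.11\ldots$ where necessary. The test (1) always succeeds, and (2) gives $j\le R(n_j)$.

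(b) We show by induction that the path is a computation of the machine. Suppose this holds for $e_1,\dots,e_{j-1}$. Then $j\le R(n_j)$.

Consider a stack with height $h$, true code $\bar\sigma$, and coordinate $\sigma$ in the run. Exact steps leave $4^h(\sigma-\bar\sigma)$ unchanged. By (2), at step $j$,

$$|\sigma-\bar\sigma|\le4^{n_j/8+H}R(n_j)\,\delta\,2^{n_j/20}\le C\delta\,2^{n_j/3}\le C\delta^{1/3}<\tfrac14 .$$

The sets $\{0\}$, $[1/4,1/2]$ and $[3/4,1]$ are at mutual distance at least $1/4$. Since $\omega_j\in G_{e_j}$, the instruction $e_j$ is legal for the true stacks. This completes the induction.

Exact steps also preserve the quantity $\sum_{i\le n_j}2^{-i}\beta_i+2^{-n_j}\zeta_j$. Its total change along the run is at most

$$\delta\sum_nR(n)2^{-19n/20}=C\delta .$$

Let $n=n_\ell\ge2$. Then $(x,v)$ is within $C(\delta+2^{-n})$ of $(x^{(n-1)},v^{(n-1)})$, and this point passed the test (1). The estimate follows because $\varphi$ is Lipschitz. If $n_\ell\le1$, it follows from $v\ge-\delta$ and $\varphi\le1$. $\square$

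**Proof of Lemma 3.1:** Let $M(t)$ be the third largest of the numbers $|X_q(t)|$. In every working mode, $M\le|\Pi X|$. Hence

$$\int_0^{T_0}\big(M^2+|Y|^2\big)\le C\sqrt\delta .$$

Since $M$ is Lipschitz, $M\le C\delta^{1/6}\le\eta$.

Suppose that $S_q(t)=-a<0$. Then $Y_q'\le S_q\le-a/2$ on a subinterval of $[0,T_0]$ of length $a/C$. So $\int Y_q^2\ge a^5/C$, and $a\le C\delta^{1/10}\le\eta$. $\square$

**Proof of Lemma 3.2:** Let $I=[t_j,t_j+s_{j+1}/8]$ and $\beta=\delta s_j^{-2}$.

Masses move with speed at most $1$ in working modes. By (6) and (7), the masses at both ends of $e_j$ exceed $s_{j+1}/4$ on $I$. So every working mode not belonging to $e_j$ has $|\Pi X|\ge s_{j+1}/4$. Thus the modes of $e_j$ are used throughout $I$, except for a time $O(\beta)$.

Put $V=\Pi_{e_j}X(t_j)$. The modes of $e_j$ do not change $\Pi_{e_j}X$, so $\Pi_{e_j}X=V+O(\beta)$ on $I$. Therefore $p=\pi+O(\beta)$ on $I$, where

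$$\pi(t)=p(t_j)+\int_{t_j}^t\langle\theta,V\rangle$$

is a polynomial of degree at most $D+1$.

Since $T_0-\tau\ge1$ on $I$, we have $\int_I|p|\le C\delta$. Hence $\int_I|\pi|\le C\beta$. By scaling and the equivalence of norms on polynomials, all derivatives of $\pi$ at $t_j$ are $O(\beta s_j^{-D-2})$.

Finally,

$$\pi^{(i+1)}(t_j)=V_i+\sum_{l>i}V_l\,\theta_{l-i}(t_j),\qquad1\le i\le D .$$

This system is triangular, with unit diagonal and bounded coefficients. It gives $|V|\le C\beta s_j^{-D-2}$. $\square$

**Proof of Lemma 3.3:** Put $t_{-1}=S_{q_{-1}}(\tau_0)-s/2$, which lies in $(1/4,1/2)$. Up to this time, $S_{q_{-1}}\ge s/2-\sqrt{2\delta}$. The only edge at $q_{-1}$ is $e_{-1}$, so it is used throughout $[0,t_{-1}]$ except for a time $O(\sqrt\delta)$. Set-up modes do not move $S_{q_{-1}}$ or $S_{q_0}$. Hence (6) holds for $i=-1$.

Now take a regular stage $j$ and put $q=q_{j+1}$. Let $\lambda_e(t)$ be the time spent on the edge $e$ during $[t_j,t]$. Let $\lambda(t)$ be the sum of these times over the edges leaving $q$.

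Define $t_{j+1}$ as the first time after $t_j$ at which

$$S_q=s_{j+1}/4,\qquad\text{or}\qquad t=t_j+2s_j,\qquad\text{or}\qquad\lambda=s_{j+1}/2 .$$

We show that only the third alternative can occur.

On $[t_j,t_{j+1}]$, the modes that do not belong to an edge at $q$ take a total time $O(\delta s_j^{-2})=o(\eta)$. A neighbour $q'$ of $q$ is joined to it by a unique edge $e$. Therefore

$$S_{q'}(t)-S_{q'}(t_j)=O(\delta s_j^{-2})+\begin{cases}-\lambda_e(t)&\text{if }e\text{ enters }q,\\ \rho_e\lambda_e(t)&\text{if }e\text{ leaves }q.\end{cases}\tag{10}$$

By Lemma 3.1 and (6), all registers other than those at $q_j$ and $q$ have norm at most $\eta$ at time $t_j$. Since masses stay above $-\eta$, formula (10) gives

$$\lambda_{e_j}\le S_{q_j}(t_j)+O(\eta),$$

and $\lambda_e=O(\eta)$ for the other edges entering $q$. So $t_{j+1}-t_j\le s_j/2+s_{j+1}/2+o(s_j)$. This excludes the second alternative.

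At a time $t\in[t_j,t_{j+1}]$ there are two cases.

- *All successors of $q$ have mass at most $\eta$.* Then $\lambda(t)=O(\eta)$, and $S_q(t)\ge S_q(t_j)-O(\eta)$.
- *The head $q'$ of some edge $e'$ leaving $q$ has mass greater than $\eta$.* By Lemma 3.1, all registers other than those at $q$ and $q'$ have norm at most $\eta$. By (10), $\lambda_{e_j}=S_{q_j}(t_j)+O(\eta)$ and $\lambda_{e'}=\lambda+O(\eta)$. Hence

$$S_q(t)=S_q(t_j)+\rho_{e_j}S_{q_j}(t_j)-\lambda(t)+O(\eta),\qquad S_{q'}(t)=\rho_{e'}\lambda(t)+O(\eta).\tag{11}$$

For small $\delta$, the constants in (11) depend only on the graph. Let $c_0\ge1$ bound them.

In both cases $S_q(t)\ge s_{j+1}/2-o(s_j)$, which excludes the first alternative. So $\lambda(t_{j+1})=s_{j+1}/2$, and the second case holds at $t_{j+1}$.

Put $e_{j+1}=e'$. Then (11) gives (6) for $i=j+1$, and $\lambda_{e'}(t_{j+1})\ge s_{j+1}/4$. $\square$

**Proof of Lemma 3.4:** Put $\varepsilon_i=\delta s_i^{-D-4}$. Consecutive values of $\varepsilon_i$ are comparable. All stages up to $j$ are regular, so Lemma 3.2 applies at $t_{-1},\dots,t_j$.

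Consider an edge at $q_{i+1}$ other than $e_i$ and $e_{i+1}$. Its other end belongs to neither of these two edges. So the mass at that end is $O(\varepsilon_i)$ at both $t_i$ and $t_{i+1}$. By (10), the edge is used for a time $O(\varepsilon_i)$. Thus

$$\text{on }[t_i,t_{i+1}],\text{ the modes outside }e_i,e_{i+1}\text{ take a total time }O(\varepsilon_i).\tag{12}$$

For $0\le i\le j-1$, let $m_i$ be the time spent on $e_i$ during $[t_{i-1},t_{i+1}]$. Let $\omega_i$ be the average of the vertices $\omega$ used during that time. Then $m_i\ge s_i/4$ by Lemma 3.3, and $\omega_i\in G_{e_i}$ by convexity.

Let $0\le i\le j-2$. The vertex $q_{i+1}$ belongs to neither $e_{i-1}$ nor $e_{i+2}$. So its register is $O(\varepsilon_i)$ at both $t_{i-1}$ and $t_{i+2}$. By (12), the balance of this register between these times reads

$$\rho_{e_i}m_i\,(1,F_{e_i}\omega_i)-m_{i+1}(1,\omega_{i+1})=O(\varepsilon_i).$$

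For $i=0$ we may take $F_{e_0}\omega_0=(x,v(T_0),0)$, because $v$ varies by at most $8\delta$ on $[1/4,T_0]$.

The first coordinate gives $\rho_{e_i}m_i=m_{i+1}+O(\varepsilon_i)$. The other coordinates, together with (3), then give

$$|\omega_{i+1}-F_{e_i}\omega_i|\le C\varepsilon_i/s_i=C\delta s_i^{-D-5}\le C\delta\,2^{n_i/20}.$$

These are the inequalities of Definition 2.1. $\square$
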